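# Generalized Lipschitzian Mappings in Hierarchical Variational Inequalities: A Condition Number Gap in Infinite Dimensions and a Growth Criterion for the Regularized Popov's Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Gao and Jiang proved that a regularized Popov's method solves the hierarchical variational inequality problem when the upper-level mapping $F$ is hemicontinuous, $\gamma$-strongly monotone and $\beta$-generalized Lipschitzian. We determine how far this class lies from the Lipschitzian class, and how far its growth condition can be relaxed. Put $\kappa=\beta/\gamma$. Every such $F$ can be replaced by a Lipschitzian, strongly monotone mapping of condition number at most $8\kappa^2$ that selects the same solutions up to a uniformly bounded error. In every infinite-dimensional Hilbert space, we construct an $F$ for which each such replacement has condition number at least $10^{-6}\kappa^2$, however large the finite error allowed. Next, we let the generalized Lipschitz constant on the ball of radius $r$ be a nondecreasing function $b(r)\ge1$. With its other hypotheses unchanged, the convergence theorem remains valid for all admissible problems and parameters if and only if $\int_1^\infty dr/(r\,b(r)^2)=\infty$.

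**Keywords:** generalized Lipschitzian mapping; hierarchical variational inequality problem; condition number; lower bound; regularized Popov's method

**MSC:** 47H05; 47J20; 47J25

## 1. Introduction

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. For $A:\mathcal H\to\mathcal H$, write $VI(A,\mathcal C)$ for the set of $y\in\mathcal C$ with $\langle Ay,w-y\rangle\ge0$ for all $w\in\mathcal C$. The hierarchical variational inequality problem (HVIP) uses a second mapping $F$ to select $w^*\in VI(A,\mathcal C)$ with

$$\langle Fw^*,z-w^*\rangle\ge0,\qquad\forall z\in VI(A,\mathcal C).\tag{1}$$

Popov [2] gave an extra-gradient method with one evaluation of $A$ per step, and Malitsky and Semenov [3] replaced one of its projections by a half-space projection. Hieu and Moudafi [4] regularized this method to solve (1) for Lipschitzian, strongly monotone $F$. Following [5,6], Wang, Gao and Jiang [1] added multi-step inertia and weakened the Lipschitz condition to hemicontinuity together with

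$$\|Fw-Fz\|\le\beta(\|w-z\|+1),\qquad\forall w,z\in\mathcal H.\tag{2}$$

Nonsmooth hierarchical problems have since been treated by operator extrapolation as well [7].

The non-Lipschitzian example in [1] is the identity plus a bounded function. This suggests two questions. Can a strongly monotone mapping satisfying (2) be essentially farther from the Lipschitzian class? And can (2) be weakened again without changing the algorithm?

For the first question, let $F$ be $\gamma$-strongly monotone and put $\kappa=\beta/\gamma$. A short argument shows that $F$ is a bounded perturbation of a Lipschitzian, strongly monotone mapping with condition number at most $8\kappa^2$ (Theorem 1). Our main result is that the square is unavoidable in infinite dimensions (Theorem 2). This holds even if we ask only that the two mappings select solutions of (1) at uniformly bounded distance. In each fixed finite dimension there is no such loss.

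For the second question, Theorem 3 gives a necessary and sufficient integral test. For example, the constant in (2) may grow like $(\ln r)^q$ on the ball of radius $r$ exactly when $q\le1/2$.

The closest work on the first question concerns Kirszbraun's theorem. It yields Lipschitzian approximations when monotonicity is not required [8], and it has proofs through monotone operator theory [9,10]. Ryu et al. [11] showed that finite monotone Lipschitzian data need not have an extension with the same constants. In our lower bound, the mapping is already defined everywhere, the error may be any finite number, and the loss factor is unbounded in $\kappa$. Approximation in the weaker sense of graph convergence is studied in [12].

Concerning the second question, explicit schemes are known to diverge under polynomial superlinear growth [13]. Recent Popov-type methods accommodate faster growth by adapting their steps to the size of the operator [14,15]. Theorem 3 locates the boundary for the algorithm of [1], whose step size rule tests only $A$.

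Section 2 collects definitions and known tools. Section 3 proves the three theorems. Section 4 gives complementary examples, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** Let $F:\mathcal H\to\mathcal H$.

(i) $F$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle Fw-Fz,w-z\rangle\ge\gamma\|w-z\|^2$ for all $w,z$. It is *monotone* if this holds with $\gamma=0$.

(ii) $F$ is *$\beta$-generalized Lipschitzian* if it satisfies (2).

(iii) $F$ is *hemicontinuous* if its restriction to each line is weakly continuous.

(iv) If $F$ is Lipschitzian and strongly monotone, its *condition number* $\operatorname{cond}(F)$ is its least Lipschitz constant divided by its largest modulus of strong monotonicity.

If (i) and (ii) both hold, then $\beta\ge\gamma$. When two points $w,w'$ are under discussion, $\Delta$ denotes the difference of the values of a quantity at $w$ and $w'$.

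**Lemma 1** (see [1], Lemma 1). *If $F$ is hemicontinuous and strongly monotone and $S$ is nonempty, closed and convex, then $VI(F,S)$ consists of a single point.*

We denote this point by $\operatorname{sol}(F,S)$. For continuous $A$ that is monotone on $\mathcal C$, the set $VI(A,\mathcal C)$ is closed and convex. Every nonempty closed convex set arises in this way, with $A=0$. The next definition therefore compares two upper-level mappings over all solvable lower-level problems.

**Definition 2.** Let $F$ be hemicontinuous and strongly monotone. A *substitute* for $F$ is a Lipschitzian, strongly monotone $G:\mathcal H\to\mathcal H$ such that

$$\sup_S\|\operatorname{sol}(F,S)-\operatorname{sol}(G,S)\|<\infty,$$

where $S$ ranges over the nonempty closed convex subsets of $\mathcal H$.

Kirszbraun's theorem [8] states that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. We use it with the familiar device of adding orthogonal coordinates.

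**Lemma 2.** *Let $L,\varepsilon>0$, and let $(x_i,f_i)_{i\in J}$ be a family in $\mathcal H\times\mathcal H$ such that*

$$\|f_i-f_j\|^2\le L\langle f_i-f_j,x_i-x_j\rangle+2\varepsilon^2,\qquad\forall i,j\in J.$$

*Then there is a monotone $L$-Lipschitzian $G:\mathcal H\to\mathcal H$ with $\|Gx_i-f_i\|\le\varepsilon$ for all $i$.*

**Proof.** Let $(e_i)$ be the standard basis of $\ell_2(J)$. By hypothesis, the mapping $(x_i,\sqrt2\,\varepsilon e_i/L)\mapsto x_i-2f_i/L$ is nonexpansive. Extend it to a nonexpansive $T:\mathcal H\oplus\ell_2(J)\to\mathcal H$, and put $Gw=\frac L2(w-T(w,0))$. Then $G$ is monotone and $L$-Lipschitzian, and $\|Gx_i-f_i\|\le\varepsilon/\sqrt2$. $\square$

## 3. Main Results

### 3.1. The upper bound

**Theorem 1.** *Let $F$ be $\beta$-generalized Lipschitzian and $\gamma$-strongly monotone, and put $\kappa=\beta/\gamma$. There is a $(4\beta^2/\gamma)$-Lipschitzian, $(\gamma/2)$-strongly monotone $G$ with $\|Fw-Gw\|\le\beta$ for all $w$. If $F$ is hemicontinuous, then $G$ is a substitute for $F$ with $\operatorname{cond}(G)\le8\kappa^2$.*

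**Proof.** Put $F_0=F-\frac\gamma2I$ and $L=4\beta^2/\gamma-\gamma/2$. Strong monotonicity and (2) give

$$\|\Delta F_0\|^2\le\|\Delta F\|^2-\tfrac{\gamma^2}{4}\|\Delta w\|^2\le\tfrac{L\gamma}{2}\|\Delta w\|^2+2\beta^2\le L\langle\Delta F_0,\Delta w\rangle+2\beta^2.$$

Apply Lemma 2 to the graph of $F_0$ and add $\frac\gamma2I$ to obtain $G$. If $x=\operatorname{sol}(F,S)$ and $y=\operatorname{sol}(G,S)$, then

$$\gamma\|y-x\|^2\le\langle Fy-Fx,y-x\rangle\le\langle Fy-Gy,y-x\rangle,$$

so $\|y-x\|\le\kappa$. $\square$

### 3.2. The lower bound

We first build finite data that no monotone mapping with a small Lipschitz constant can approximate (Lemma 3). We then fit a generalized Lipschitzian, strongly monotone mapping to these data (Lemmas 4–6).

Fix $\gamma\in(0,1/2]$ and an integer $R\ge2$, and put

$$D=R^2,\qquad M=Re^{9/\gamma},\qquad\ell=\lceil2(80M^2)^2\rceil,\qquad g=4\ell+3.$$

**The graph.** Let $\Gamma$ be a finite simple graph with no cycle of length at most $g$, whose edges are colored $0,1,\dots,D$ so that each vertex meets exactly one edge of each color.

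Such graphs are classical (cf. [16]). To obtain one, consider the words of length at most $g$ in the letters $0,\dots,D$ with no two adjacent letters equal. Let the letter $i$ act on a word by deleting a final $i$ if there is one, and otherwise by appending $i$ if the length permits. In the remaining case it fixes the word. These actions are involutions. A product of between $1$ and $g$ of them, with adjacent factors distinct, moves the empty word. Hence the Cayley graph of the finite group they generate can serve as $\Gamma$.

We now pass to a mod 2 covering and its embedding in a cube, an idea taken from Arzhantseva, Guentner and Špakula [17]. Let $E$ be the edge set of $\Gamma$, let $E_0$ be the set of edges of color $0$, and fix a vertex $o$. Let $V$ consist of the sets $v\subset E$ whose set of odd-degree vertices is $\{o\}\triangle\{\xi(v)\}$ for some vertex $\xi(v)$. This vertex is determined by $v$.

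For a color $i$, obtain $v^i$ from $v$ by adding or removing the edge of color $i$ at $\xi(v)$. Then $\xi(v^i)$ is the other endpoint of that edge, so $v\mapsto v^i$ is an involution of $V$.

For $u,v\in V$, let $k(u,v)$ and $h(u,v)$ count the edges of $u\triangle v$ of color $0$ and of nonzero color, respectively. The set of odd-degree vertices of $u\triangle v$ is $\{\xi(u)\}\triangle\{\xi(v)\}$. The $k$ edges of color $0$ have $2k$ distinct endpoints, and all but at most two of these must meet another edge of $u\triangle v$. Thus

$$k(u,v)\le h(u,v)+1.\tag{3}$$

**The data.** Let $p_v\in\mathbb R^{E_0}$ and $y_v\in\mathbb R^{E\setminus E_0}$ be the two parts of the indicator vector of $v$. Put $\rho=1-1/(2R^2)$, and choose vectors $q_v$ in a Euclidean space $Q$ with

$$\langle q_u,q_v\rangle=R^2\rho^{h(u,v)}.$$

For instance, take two unit vectors with inner product $\rho$. For each $e\in E\setminus E_0$, choose the first if $e\in v$ and the second otherwise, and let $q_v$ be $R$ times the tensor product of these choices.

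In the Euclidean space $\mathcal E_R=\mathbb R^{E_0}\oplus\mathbb R^{E\setminus E_0}\oplus Q$, define

$$x_v=(0,y_v,q_v),\qquad f_v=(p_v,y_v,-q_v).$$

With $h=h(u,v)$, we have $\|q_u-q_v\|^2=2R^2(1-\rho^h)\le\min\{h,2R^2\}$, and this quantity equals $1$ when $h=1$. Together with (3), this gives

$$\langle f_u-f_v,x_u-x_v\rangle\ge\max\{0,h-2R^2\},\qquad\|f_u-f_v\|^2\le3h+1.\tag{4}$$

**Lemma 3.** *Let $G:\mathcal E_R\to\mathcal E_R$ be monotone and $K$-Lipschitzian, where $K>0$. If $\|Gx_v-f_v-4\gamma x_v\|\le\varepsilon$ for all $v\in V$, then*

$$\frac1{8K}\le8\gamma+\frac{\varepsilon+1}{R}\Big(3+\frac1{2K}\Big).$$

**Proof.** Let $\mathbb E$ denote the average over $v\in V$ and $i\in\{1,\dots,D\}$. For a vector-valued function $\phi$ on $V$, put $\nabla\phi=\phi_v-\phi_{v^i}$ and $(W\phi)_v=D^{-1}\sum_{i=1}^D\phi_{v^i}$. Since each $v\mapsto v^i$ is an involution,

$$\mathbb E\langle\nabla\psi,\nabla\phi\rangle=2\,\mathbb E\langle\psi,\phi-W\phi\rangle.\tag{5}$$

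Put $\zeta_v=f_v-f_{v^0}$. Up to sign, this is the coordinate vector of the edge of color $0$ at $\xi(v)$. Moreover, $\zeta_{v^0}=-\zeta_v$ and $x_{v^0}=x_v$.

As $\Gamma$ has no triangles, $\zeta_{v^1},\dots,\zeta_{v^D}$ are orthonormal. The vectors $y_v-y_{v^i}$, $1\le i\le D$, are also orthonormal. Since $h(v^i,v^j)=2$ for distinct nonzero $i,j$,

$$\|q_v-(Wq)_v\|^2=R^2(1-\rho)^2+\frac{R^2(1-\rho^2)}{D}\le\frac5{4R^2}.$$

Consequently,

$$\|(W\zeta)_v\|=\frac1R,\qquad\|x_v-(Wx)_v\|\le\frac3{2R}.\tag{6}$$

Set $s=1/(4K)$ and $\psi_v=G(x_v+s\zeta_v)-f_v-4\gamma x_v$, so that $\|\psi_v\|\le\varepsilon+1$. Pairing $v$ with $v^0$ gives

$$2\,\mathbb E\langle\psi,\zeta\rangle=\mathbb E\langle G(x_v+s\zeta_v)-G(x_v-s\zeta_v),\zeta_v\rangle-1\le2Ks-1=-\tfrac12.\tag{7}$$

Along a nonzero color, $p_v$ does not change and $h=1$. Hence

$$\langle\nabla f,\nabla x\rangle=\langle\nabla f,\nabla\zeta\rangle=\langle\nabla x,\nabla\zeta\rangle=0,\qquad\|\nabla x\|^2=2.$$

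By the monotonicity of $G$ and (5),

$$\begin{aligned}0&\le\mathbb E\langle\nabla f+4\gamma\nabla x+\nabla\psi,\ \nabla x+s\nabla\zeta\rangle\\&=8\gamma+2\,\mathbb E\langle\psi,x-Wx\rangle+2s\,\mathbb E\langle\psi,\zeta\rangle-2s\,\mathbb E\langle\psi,W\zeta\rangle.\end{aligned}$$

Substituting (6) and (7) proves the lemma. $\square$

For a signed measure $\nu$ on $V$, write $p(\nu)=\sum_u\nu_up_u$, and define $y(\nu)$, $x(\nu)$ and $f(\nu)$ in the same way. The next lemma shows that the jumps of $p$ do not accumulate under local averaging.

**Lemma 4.** *Let $v\in V$. Suppose that $\nu$ is supported on $U=\{u:h(u,v)\le\ell\}$, with $\nu(U)=0$ and $|\nu|(U)\le2$. Then $\|p(\nu)\|\le\|y(\nu)\|+2$.*

**Proof.** For $u\in U$, the set $u\triangle v$ has at most $2\ell+1$ edges by (3). It is a forest with at most two odd-degree vertices, and hence a possibly empty path starting at $\xi(v)$. By the choice of $g$, these paths together form a tree, which we root at $\xi(v)$.

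For an edge $e$, put $T_e=\{u\in U:e\in u\triangle v\}$. Since $\nu(U)=0$, the $e$-coordinate of $(p(\nu),y(\nu))$ is $\pm\nu(T_e)$.

Let $e$ be a tree edge of color $0$. Let $U_e\supset T_e$ consist of those $u$ whose path visits the endpoint of $e$ nearer to the root. Then

$$\nu(T_e)^2\le\nu(U_e)^2+2\,|\nu|(T_e)\,|\nu|(U_e\setminus T_e).\tag{8}$$

If that endpoint is the root, then $\nu(U_e)=0$. Otherwise $U_e=T_{e^-}$, where $e^-$ is the preceding edge. The edge $e^-$ has nonzero color, and $e\mapsto e^-$ is injective. Thus $\sum_e\nu(U_e)^2\le\|y(\nu)\|^2$.

If $(u,u')\in T_e\times(U_e\setminus T_e)$, then $e$ is the edge of color $0$ at the last common vertex of the two paths. These product sets and their transposes are therefore pairwise disjoint. Summing (8) gives $\|p(\nu)\|^2\le\|y(\nu)\|^2+|\nu|(U)^2$. $\square$

We now extend the data by a convex minimization, in the spirit of [9,10].

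**Lemma 5.** *There is a monotone $B_1:\mathcal E_R\to\mathcal E_R$ such that, for all $v\in V$ and $w,w'\in\mathcal E_R$:*

*(i) $\|B_1x_v-f_v\|\le1$;*

*(ii) $\|B_1w-f_v\|\le12\max\{R,\|w-x_v\|\}$;*

*(iii) if $\|w-x_v\|\le M$, then $\|B_1w-B_1w'\|\le36\|w-w'\|+12$.*

**Proof.** Put $c(\nu)=\sum_u\nu_u\langle f_u,x_u\rangle$. For $a\in\mathcal E_R$, minimize the convex function

$$\tfrac12\|x(\pi)-a\|^2+\tfrac12\|f(\pi)-a\|^2+c(\pi)$$

over the probability measures $\pi$ on $V$. A measure $\pi$ is a minimizer exactly when

$$\langle x(\pi)-a,x(\pi'-\pi)\rangle+\langle f(\pi)-a,f(\pi'-\pi)\rangle+c(\pi'-\pi)\ge0\tag{9}$$

for all probability measures $\pi'$. Write $\bar x=x(\pi)$ and $\bar f=f(\pi)$. Adding (9) for two values of $a$ gives

$$\|\Delta\bar x\|^2+\|\Delta\bar f\|^2\le\langle\Delta a,\Delta\bar x+\Delta\bar f\rangle.\tag{10}$$

Thus $\bar x$ and $\bar f$ are well-defined continuous functions of $a$, and they are bounded.

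By Brouwer's theorem, for each $w$ we can choose $a$ with $a=2w-\bar x+\bar f$. Fix such an $a$ and a minimizer $\pi$, and define

$$r=w-\bar x,\qquad B_1w=\bar f+r.$$

Since $a=\bar x+\bar f+2r$, inequality (10) becomes

$$\langle\Delta B_1,\Delta w\rangle\ge\|\Delta r\|^2.\tag{11}$$

In particular, $B_1$ is monotone.

(i) At $w=x_v$, the choice $a=x_v+f_v$, $\pi=\delta_v$ satisfies (9) by (4), and gives $B_1w=f_v$. We make such a choice at each data point. If $x_u=x_v$, then $h(u,v)=0$ and $\|f_u-f_v\|\le1$, so (i) follows.

(ii) Put $m=\sum_u\pi_uh(u,v)$ and $\phi=\bar f-f_v$. By (4) and Jensen's inequality, $\|\phi\|^2\le3m+1$. Using (4), and then (9) with $\pi'=\delta_v$, we obtain

$$\begin{aligned}m-2R^2&\le\sum_u\pi_u\langle f_u-f_v,x_u-x_v\rangle\\&=c(\pi-\delta_v)-\langle\phi,x_v\rangle-\langle f_v,\bar x-x_v\rangle\\&\le2\langle\phi,w-x_v\rangle+2\langle r,\bar x-x_v\rangle\\&\le\tfrac16(3m+1)+7\|w-x_v\|^2-\|r\|^2.\end{aligned}$$

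With $d=\max\{R,\|w-x_v\|\}$, it follows that

$$m/2+\|r\|^2\le10d^2.\tag{12}$$

Hence $\|\phi\|\le8d$ and $\|r\|\le4d$, which proves (ii).

(iii) Put $t=\|w-w'\|$. If $t\ge M$, then (ii) at $w$ and $w'$ gives $\|\Delta B_1\|\le12t+24t$.

Suppose $t<M$, and let $\pi,\pi'$ be the measures chosen at $w,w'$. By (12), both have $m\le80M^2$. In each measure, move the mass on $\{u:h(u,v)>\ell\}$ to $v$. For such $u$, both $\|p_u-p_v\|$ and $\|y_u-y_v\|$ are at most $h(u,v)\sqrt{2/\ell}$. Each mean of $p$ or $y$ therefore changes by at most $80M^2\sqrt{2/\ell}\le1$.

Lemma 4, applied to the difference of the modified measures, now yields

$$\|p(\pi-\pi')\|\le\|y(\pi-\pi')\|+6.$$

Thus $\|\Delta\bar f\|\le2\|\Delta\bar x\|+6$. By (11),

$$\|\Delta B_1\|\le2t+3\|\Delta r\|+6\le2t+3\sqrt{t\|\Delta B_1\|}+6\le\tfrac{13}2t+\tfrac12\|\Delta B_1\|+6.$$

Therefore $\|\Delta B_1\|\le13t+12$. $\square$

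**Lemma 6.** *There is a $\gamma$-strongly monotone, $(2\cdot39^2/\gamma)$-Lipschitzian mapping $F_R:\mathcal E_R\to\mathcal E_R$ such that, for all $w,w'$ and $v$,*

$$\|F_Rw-F_Rw'\|\le39\|w-w'\|+90,\qquad\|F_Rx_v-f_v-4\gamma x_v\|\le40.$$

**Proof.** By (4), Lemma 2 applies to the data with $L=3$ and $\varepsilon=2R$. It gives a monotone $3$-Lipschitzian $B_2$ with $\|B_2x_v-f_v\|\le2R$. Put

$$d(w)=\max\Big\{R,\min_v\|w-x_v\|\Big\},\qquad\chi(w)=\max\Big\{0,\,1-\frac\gamma9\ln\frac{d(w)}R\Big\}.$$

Then $0\le\chi\le1$, $\chi(x_v)=1$, and $\chi(w)=0$ when $d(w)\ge M$. Lemma 5(ii) gives $\|B_1w-B_2w\|\le17d(w)$.

Define $B=\chi B_1+(1-\chi)B_2+4\gamma I$. Given two points, label them so that $d(w')\le d(w)$, and write

$$\Delta B=\chi(w)\Delta B_1+(1-\chi(w))\Delta B_2+4\gamma\Delta w+(\chi(w)-\chi(w'))(B_1w'-B_2w').$$

Since $d$ is nonexpansive, $|\chi(w)-\chi(w')|\le\gamma\|\Delta w\|/(9d(w'))$. The last term therefore has norm at most $2\gamma\|\Delta w\|$. Thus $B$ is $2\gamma$-strongly monotone, and Lemma 5(iii) gives $\|\Delta B\|\le39\|\Delta w\|+12$.

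Apply the first part of Theorem 1 to $B$, with constants $39$ and $2\gamma$. The resulting mapping $F_R$ is within $39$ of $B$. Together with Lemma 5(i), this gives all the assertions. $\square$

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, let $\beta\ge\gamma>0$, and put $\kappa=\beta/\gamma$. There is a continuous, $\beta$-generalized Lipschitzian, $\gamma$-strongly monotone $F:\mathcal H\to\mathcal H$ with $F0=0$ such that:*

*(i) every monotone $K$-Lipschitzian $G$ with $\sup_w\|Fw-Gw\|<\infty$ has $K\ge10^{-6}\beta^2/\gamma$;*

*(ii) every substitute $G$ for $F$ has $\operatorname{cond}(G)\ge10^{-6}\kappa^2$.*

**Proof.** If $\kappa<120$, take $F=\gamma I$. The trivial bounds $K\ge\gamma$ and $\operatorname{cond}(G)\ge1$ then suffice. Otherwise, multiplying $F$ by a positive constant, we may assume that $\beta=60$ and $\gamma\le1/2$.

Put $R_j=4^j$ and write $\mathcal H=\mathcal H_0\oplus\bigoplus_{j\ge1}\mathcal E_{R_j}$ with $\mathcal H_0\ne\{0\}$. Let $P_j$ be the orthogonal projection onto $\mathcal E_{R_j}$. Define $F$ to be $\gamma I$ on $\mathcal H_0$ and

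$$\widehat F_jw=2^{-j}\big(F_{R_j}(2^jw)-F_{R_j}0\big)$$

on the $j$th summand. These mappings vanish at $0$ and have a common Lipschitz constant, so their direct sum $F$ is well defined and continuous. It is $\gamma$-strongly monotone, and

$$\|\Delta F\|\le39\|\Delta w\|+90\Big(\sum_{j\ge1}4^{-j}\Big)^{1/2}\le60(\|\Delta w\|+1).$$

Let $X_j$ be the finite set of points $2^{-j}x_v$ in $\mathcal E_{R_j}$.

*Claim.* Fix $K,\varepsilon>0$. Suppose that, for every $j$, some monotone $K$-Lipschitzian $G_j$ on $\mathcal E_{R_j}$ is within $\varepsilon$ of $\widehat F_j$ on $X_j$. Then $K\ge1/(64\gamma)$.

Indeed, Lemma 3 applies to $w\mapsto2^jG_j(2^{-j}w)+F_{R_j}0$ with error $2^j\varepsilon+40$. Since $R_j=4^j$, letting $j\to\infty$ gives $1/(8K)\le8\gamma$.

(i) Apply the claim to the restrictions of $P_jG$ to $\mathcal E_{R_j}$, and note that $1/64\ge10^{-6}\cdot60^2$.

(ii) Let the substitute $G$ be $K$-Lipschitzian and $m$-strongly monotone, and let $\delta$ be the supremum in Definition 2. For $w$ with $Fw\ne0$, consider the half-space

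$$S=\{z:\langle Fw,z-w\rangle\ge0\}.$$

Then $\operatorname{sol}(F,S)=w$. For $w'=\operatorname{sol}(G,S)$, the functional $\langle Gw',\cdot\rangle$ is bounded below on $S$. Hence $Gw'=\tau(w)Fw$ for some $\tau(w)\ge0$, and

$$\|Gw-\tau(w)Fw\|\le K\delta.\tag{13}$$

Fix a unit vector $e\in\mathcal H_0$ and put $\tau_n=\langle G(ne),e\rangle/(\gamma n)$. Strong monotonicity gives $\liminf_n\tau_n\ge m/\gamma$. For $w\in\mathcal E_{R_j}$ we have $F(w+ne)=\widehat F_jw+\gamma ne$. The $e$-component of (13) at $w+ne$ therefore gives

$$|\tau(w+ne)-\tau_n|\le\frac{K(\delta+\|w\|)}{\gamma n}.$$

Fix $j$, and now take the $\mathcal E_{R_j}$-component of (13). For sufficiently large $n$, the mapping

$$G_jw=\tau_n^{-1}P_jG(w+ne)$$

is monotone, $(2\gamma K/m)$-Lipschitzian, and within $2\gamma K\delta/m+1$ of $\widehat F_j$ on the finite set $X_j$. These constants do not depend on $j$. The claim gives $K/m\ge1/(128\gamma^2)\ge10^{-6}\kappa^2$. $\square$

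**Remark 1.** Without the requirement that $G$ be monotone, the device in Lemma 2 gives a $\sqrt2\beta$-Lipschitzian mapping within $\beta$ of $F$. The loss in Theorem 2(i) thus comes from imposing both properties at once. Theorem 2 limits reductions to the Lipschitzian case; it is not a bound on iteration counts.

### 3.3. The exact growth condition

We recall the hypotheses and the method of [1].

- **(C₁)** $A$ is Lipschitzian on $\mathcal H$ and monotone on $\mathcal C$.
- **(C₂)** $F$ is hemicontinuous, generalized Lipschitzian and strongly monotone.
- **(C₃)** $VI(A,\mathcal C)\ne\emptyset$.
- **(C₄)** $\alpha_n>0$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $(\alpha_{n+1}-\alpha_n)/\alpha_n^2\to0$.
- **(C₅)** $\sigma_{i,n}>0$, $\sigma_{i,n}/\alpha_n\to0$ and $\sum_n\sigma_{i,n}<\infty$ for $1\le i\le N$.

**Algorithm 1** ([1]). Choose $\lambda_0,\lambda_1,\alpha_0,\theta_1,\dots,\theta_N>0$, $\mu\in(0,\sqrt2-1)$ and $w_0,z_0,u_0\in\mathcal H$. Put $w_1=P_{\mathcal C}[u_0-\lambda_0(Az_0+\alpha_0Fu_0)]$. For $n\ge1$, compute

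$$\begin{aligned}u_n&=w_n+\sum_{i=1}^{\min\{N,n\}}\min\Big\{\theta_i,\frac{\sigma_{i,n}}{\|w_{n+1-i}-w_{n-i}\|}\Big\}(w_{n+1-i}-w_{n-i}),\\z_n&=P_{\mathcal C}[u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)],\\T^n&=\{w:\langle u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)-z_n,w-z_n\rangle\le0\},\\w_{n+1}&=P_{T^n}[u_n-\lambda_n(Az_n+\alpha_nFu_n)],\\\lambda_{n+1}&=\min\Big\{\lambda_n,\frac{\mu\|z_n-z_{n-1}\|}{\|Az_n-Az_{n-1}\|}\Big\}.\end{aligned}$$

A fraction with zero denominator is read as $+\infty$.

**Lemma 7** ([1], Theorem 1). *Under (C₁)–(C₅), the sequence $\{w_n\}$ converges strongly to the solution of (1).*

For a nondecreasing $b:[0,\infty)\to[1,\infty)$, consider the following replacement for (C₂).

- **(C₂′)** $F$ is hemicontinuous and strongly monotone, and $\|Fw-Fz\|\le b(r)(\|w-z\|+1)$ whenever $\|w\|,\|z\|\le r$.

**Theorem 3.** *The following statements are equivalent.*

*(i) In every Hilbert space, for all problems and parameters satisfying (C₁), (C₂′) and (C₃)–(C₅), and for all starting points, the sequence $\{w_n\}$ of Algorithm 1 converges strongly to the solution of (1).*

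*(ii) $\displaystyle\int_1^\infty\frac{dr}{r\,b(r)^2}=\infty$.*

*If (ii) fails, then $|w_n|\to\infty$ can occur with $\mathcal H=\mathcal C=\mathbb R$ and $A=0$.*

**Proof.** Put $\sigma_n=\sum_i\sigma_{i,n}$, so that $\|u_n-w_n\|\le\sigma_n$.

*(ii) implies (i).* Let $F$ be $\gamma$-strongly monotone, and let $w^*$ solve (1). We first prove boundedness by a discrete Osgood argument.

The steps $\lambda_n$ decrease to a positive limit, because $A$ is Lipschitzian. Fix $\bar\mu\in(\mu,\sqrt2-1)$, and put

$$c_0=1-(1+\sqrt2)\bar\mu>0,\qquad c_1=\bar\mu+c_0<1.$$

Consider $n$ so large that $\mu\lambda_n/\lambda_{n+1}\le\bar\mu$ and $\gamma\lambda_n\alpha_n\le c_0$.

As in [1], add the projection inequality for $w_{n+1}$, tested at $w^*\in T^n$, to the inequality expressing $w_{n+1}\in T^n$. Since $\langle Az_n,w^*-z_n\rangle\le0$, we get

$$\begin{aligned}\|w_{n+1}-w^*\|^2\le{}&\|u_n-w^*\|^2-\|u_n-z_n\|^2-\|w_{n+1}-z_n\|^2\\&+2\bar\mu\|z_n-z_{n-1}\|\|w_{n+1}-z_n\|+2\lambda_n\alpha_n\langle Fu_n,w^*-z_n\rangle.\end{aligned}$$

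The triangle inequality, Young's inequality and strong monotonicity give

$$\begin{aligned}2\|z_n-z_{n-1}\|\|w_{n+1}-z_n\|&\le(1+\sqrt2)\|u_n-z_n\|^2+\|u_n-z_{n-1}\|^2+\sqrt2\|w_{n+1}-z_n\|^2,\\2\lambda_n\alpha_n\langle Fu_n,u_n-z_n\rangle&\le c_0\|u_n-z_n\|^2+\lambda_1^2\alpha_n^2\|Fu_n\|^2/c_0,\\2\langle Fu_n,w^*-u_n\rangle&\le-\gamma\|u_n-w^*\|^2+\|Fw^*\|^2/\gamma.\end{aligned}$$

With $E_n=\|u_n-w^*\|^2+c_1\|u_n-z_{n-1}\|^2$, these estimates yield

$$\|w_{n+1}-w^*\|^2+c_1\|w_{n+1}-z_n\|^2\le(1-\gamma\lambda_n\alpha_n)E_n+\gamma\lambda_n\alpha_n\frac{\|Fw^*\|^2}{\gamma^2}+\frac{\lambda_1^2\alpha_n^2}{c_0}\|Fu_n\|^2.\tag{14}$$

Put $r_n=\max\{\sqrt{E_n},\|Fw^*\|/\gamma,\|w^*\|,1\}$. Then $\|u_n\|\le2r_n$, so $\|Fu_n\|\le(\|F0\|+3)\,r_nb(2r_n)$. The right side of (14) is therefore at most $r_n^2(1+C\alpha_n^2b(2r_n)^2)$, with $C$ independent of $n$. Replacing $w_{n+1}$ by $u_{n+1}$ increases the square root of the left side by at most $2\sigma_{n+1}$. Hence

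$$r_{n+1}\le r_n+(C\alpha_n^2+2\sigma_{n+1})\,r_nb(2r_n)^2.$$

The function $\Theta(r)=\int_1^r dt/(t\,b(2t)^2)$ has a positive, nonincreasing integrand, so

$$\Theta(r_{n+1})\le\Theta(r_n)+C\alpha_n^2+2\sigma_{n+1}.$$

The added terms are summable, and $\Theta(r)\to\infty$ by (ii). Thus $\{u_n\}$ is bounded.

We finish with a truncation that preserves monotonicity (cf. [18]). Choose $r>0$ so that the closed ball $\mathbb B_r$ about $0$ contains $w^*$ and all $u_n$, $n\ge0$. Put

$$F_0=F-\gamma I,\qquad\Lambda=\frac2r\sup_{\mathbb B_{3r}}\|F_0\|,\qquad\chi(w)=\min\{1,\max\{0,3-\|w\|/r\}\},$$

and define

$$\widetilde F=\gamma I+\chi F_0+\Lambda(I-P_{\mathbb B_r}).$$

This mapping is hemicontinuous and equals $F$ on $\mathbb B_r$. It is generalized Lipschitzian because $\chi F_0$ is bounded.

The mapping $\widetilde F-\gamma I$ is clearly monotone on $\{\|w\|\le2r\}$ and on $\{\|w\|\ge3r\}$. On the closed shell between them, $\langle\Delta(\chi F_0),\Delta w\rangle\ge-\frac\Lambda2\|\Delta w\|^2$, while $P_{\mathbb B_r}=\frac12P_{\mathbb B_{2r}}$ is $\frac12$-Lipschitzian. So $\widetilde F-\gamma I$ is monotone there too. Every segment splits into finitely many pieces lying in these three regions, and hence $\widetilde F$ is $\gamma$-strongly monotone.

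Replacing $F$ by $\widetilde F$ changes neither the iterates nor the solution of (1). Lemma 7 gives $w_n\to w^*$.

*(i) implies (ii).* Suppose that the integral is finite. Then $a_n=1/b(2^n)+n^{-3/4}$ is decreasing and square summable. Fix $\lambda_1>0$ and put

$$\alpha_n=\frac8{\lambda_1n}\sum_{j=1}^na_j\ \ge\ \frac{8a_n}{\lambda_1}\qquad(n\ge1).$$

Then $\sum\alpha_n=\infty$, and Hardy's inequality gives $\sum\alpha_n^2<\infty$. Also, $0\le\alpha_n-\alpha_{n+1}\le\alpha_n/n$ and $n\alpha_n\to\infty$. Thus (C₄) holds. Choose the remaining parameters in any admissible way, and put $\bar\sigma=\sup_n\sigma_n$.

Take $\mathcal H=\mathcal C=\mathbb R$, $A=0$ and $Fw=\int_0^wb(|t|)\,dt$. Then (C₂′) holds, and $w_{n+1}=u_n-\lambda_1\alpha_nFu_n$ for $n\ge1$. If $|u_n|\ge\max\{2^{n+1},\bar\sigma\}$, then $|Fu_n|\ge\frac12|u_n|\,b(2^n)$, and so

$$|w_{n+1}|\ge3|u_n|,\qquad|u_{n+1}|\ge2|u_n|.$$

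Since $b$ is unbounded, $|u_1|\ge|u_0-\lambda_0\alpha_0Fu_0|-\bar\sigma$ tends to infinity with $u_0$. For large $u_0$, induction therefore gives $|w_n|\to\infty$. $\square$

## 4. Examples

**Example 1** (Theorem 2 needs infinite dimensions). Let $F:\mathbb R^n\to\mathbb R^n$ satisfy (C₂) with constants $\beta,\gamma$. Being monotone and hemicontinuous, it is continuous. Take a smooth probability density $\varphi$ supported in the unit ball, and let $G_s$ be the convolution of $F$ with $s^{-n}\varphi(\cdot/s)$.

Then $G_s$ is $\gamma$-strongly monotone, satisfies (2), and lies within $\beta(s+1)$ of $F$. Its second derivative is uniformly $O(1/s)$ as $s\to\infty$. Taylor's formula on segments of length $\sqrt s$ gives $\|G_s'\|\le\beta+O(s^{-1/2})$. By the last step in the proof of Theorem 1, $G_s$ is a substitute for $F$, and $\operatorname{cond}(G_s)\le\kappa+o(1)$.

**Example 2** (Theorem 1 needs strong monotonicity). Let $F^{(i)}$ be given by Theorem 2 on $\ell_2$, with $\beta=1$ and $\gamma=1/i$. The direct sum of the mappings $w\mapsto2^{-i}F^{(i)}(2^iw)$, $i\ge1$, is monotone and $1$-generalized Lipschitzian. If a monotone $K$-Lipschitzian mapping were at finite distance from it, compression to the $i$th summand would give $K\ge10^{-6}i$ for every $i$. So no such mapping exists.

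**Example 3** (the logarithmic threshold). For $q>0$, let $Fw=(\ln(e+\|w\|))^q\,w$. This mapping is $1$-strongly monotone and is not generalized Lipschitzian. It satisfies (C₂′) with $b(r)=(1+q)(\ln(e+r))^q$. For $q\le1/2$, Theorem 3 gives strong convergence under (C₁) and (C₃)–(C₅).

For $q>1/2$, take $\mathcal H=\mathcal C=\mathbb R$, $A=0$ and the schedule $\alpha_n=n^{-p}$ suggested in [1], with $1/2<p<\min\{q,1\}$. For large $U$, we have $\lambda_1n^{-p}(\ln(2^{n-1}U))^q\ge4$ for all $n\ge1$. If $|u_1|\ge\max\{U,\bar\sigma\}$, the induction in the proof of Theorem 3 gives $|w_n|\to\infty$.

## 5. Conclusions

Every upper-level mapping covered by [1] is a bounded perturbation of a Lipschitzian, strongly monotone one. In infinite dimensions, however, passing to a Lipschitzian substitute raises the condition number from $\kappa$ to order $\kappa^2$ in the worst case. The order is sharp, while the best constant, which lies between $10^{-6}$ and $8$, remains open. In the other direction, with the remaining hypotheses of [1] unchanged, its convergence theorem allows the generalized Lipschitz constant to grow as $b(r)$ exactly when $\int_1^\infty dr/(r\,b(r)^2)$ diverges.
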